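# Sobolev Regularity and Exact Penalties for Generalized Bilevel Programs under Pseudo Strong Monotonicity and Slater's Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study generalized bilevel programs whose lower level is a Lipschitz, pseudo strongly monotone variational inequality over a compact convex set that moves with the leader's decision. The constraints, possibly infinite in number, satisfy Slater's condition and have Lipschitz gradients with respect to the leader's variable. The solution map is Hölder continuous of order 1/2 and in general of no higher order. We prove that it nevertheless belongs to $W^{1,2}$ on every segment, with a bound independent of the dimensions and of the number of constraints. For one parameter this description is exact: every $W^{1,2}$ curve is a solution map, if one auxiliary variable and infinitely many constraints are allowed. When the leader's set is compact and convex, we also obtain a Lipschitz parametrization of the feasible set, a Lipschitz exact penalty in lifted variables, and a multiplier rule in coderivative form. No linear independence, constant rank or strict complementarity condition is used.

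**Key words:** generalized bilevel programming, variational inequality, Slater condition, Sobolev regularity, error bound, exact penalty.

**AMS subject classification:** 90C31, 90C33, 49J53, 49K40

## 1 Introduction

Our subject is the *generalized bilevel programming problem* (GBLP)

$$\text{minimize } f(x,y)\quad\text{subject to } x\in X,\ y\in S(x), \tag{1}$$

where

$$S(x)=\{y\in U(x):\langle F(x,y),y-v\rangle\le0\ \ \forall v\in U(x)\},$$
$$U(x)=\{y\in Y: c_i(x,y)\le 0\ \ \forall i\in I\}.$$

The leader chooses $x$, and this choice affects both the follower's costs and the follower's constraints. If $F=\nabla_y g$ with $g$ convex in $y$, then (1) is a classical bilevel program.

The sets $X\subset R^n$ and $Y\subset R^m$ are nonempty, compact and convex, and $X\times Y$ has diameter at most $D$. The index set $I$ is a compact metric space, so semidefinite and semi-infinite constraints are included. Unless stated otherwise we assume the following, with positive constants $L,M,r,s,\mu$.

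**(H1)** Each $c_i$ is $C^1$ and convex in $y$, and $c_i(x,y)$ and $\nabla c_i(x,y)$ are continuous in $(i,x,y)$. On $X\times Y$, the gradient $\nabla_xc_i$ is bounded by $L$ and is $L$-Lipschitz.

**(H2)** For each $x\in X$ there is $y^\circ\in Y$ with $c_i(x,y^\circ)\le -s$ for all $i$, and $U(x)$ contains a ball of radius $r$.

**(H3)** On $X\times Y$, the map $F$ is bounded by $M$ and is $L$-Lipschitz. It is *pseudo strongly monotone*: for $x\in X$ and $y,v\in U(x)$,
$$\langle F(x,y),v-y\rangle\ge0\quad\text{implies}\quad\langle F(x,v),v-y\rangle\ge\mu\|v-y\|^2 .$$

If $Y$ has interior, compactness shows that (H2) is just Slater's condition at each $x$. The set $S(x)$ is nonempty by the Hartman–Stampacchia theorem, and by (H3) it consists of one point $y(x)$.

Ye, Zhu and Zhu [18] reduce (1) to a single level problem by means of an *error bound*. This is a residual that vanishes on the graph of $S$ and, up to a constant independent of $x$, dominates $d_S(x,y)=\operatorname{dist}(y,S(x))$. They also identify the main difficulty. The function $d_S$ is an exact penalty but is hard to differentiate, while the square root gap bounds given by (H3) are generally not Lipschitz. Their optimality conditions therefore need a Lipschitz error bound or a flatness assumption on $f$.

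The obstacle lies in the solution map. A Lipschitz error bound forces $y(\cdot)$ to be Lipschitz, and an example of Robinson [15] shows that this can fail under Slater's condition. Lipschitz continuity is recovered under linear independence or constant rank conditions [13, 14]. See [6] for a recent examination of regularity assumptions in bilevel optimization, and [1] for nonsmooth implicit differentiation in the Lipschitz case.

Under Slater's condition alone, the standard result for strongly monotone problems is Hölder continuity of order $1/2$ [3, 19]. For convex programs with finitely many smooth constraints, one also has directional differentiability and a Lipschitz estimate at each point, with a constant depending on the point; see the survey [8]. These properties do not imply that the derivative is integrable, or that the follower's response to a segment has finite length.

Our main result is that, under (H1)–(H3), on every segment $x(t)$ in $X$ of length $\ell$, parametrized by arc length, the response is absolutely continuous and

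$$\int_0^\ell\Big\|\frac{d}{dt}y(x(t))\Big\|^2dt\le C(1+\ell). \tag{2}$$

Here $C$ depends only on $L,M,D,r,s,\mu$. In particular, it involves no Hoffman constant and no singular value of the active constraint gradients. The Hölder estimate follows from (2) by the Cauchy–Schwarz inequality. We also prove the following.

- A local form of (2) holds for nonconvex $C^2$ programs under the Mangasarian–Fromovitz and strong second order conditions, which is the setting of Kojima [7].
- Allowing one auxiliary variable and infinitely many constraints, the solution maps on an interval are exactly the $W^{1,2}$ curves. For strongly convex programs we characterize the solution maps for every $n$.
- After a change of the leader's variable, the follower's feasible set is fixed and the solution map is Lipschitz. The projection residual then becomes a Lipschitz error bound. This gives an exact penalty for Lipschitz $f$, and a multiplier rule for $C^1$ functions $f$ and $F$.

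Several ingredients are known. For jointly convex problems, inequality (12) below is the value loss inequality of optimal growth theory, which has been used for continuity estimates and for inverse problems [11, 12]. The change of variable in Section 5 is Minty's [10]. The passage from an error bound to an exact penalty follows [18], and the form of the multiplier rule follows [17]. To our knowledge, estimate (2), its converse, and the removal of the moving set under (H1)–(H3) are new.

Section 2 proves the inequality on which the other results rest. Section 3 derives the energy estimate and Section 4 its converse. Sections 5 and 6 treat exact penalties and optimality conditions. Section 7 gives examples showing that the exponent and the main assumptions cannot be relaxed.

## 2 A monotonicity inequality for the lower level problem

In this section we bound the increments of $y(\cdot)$ by those of a bounded monotone map of $x$. The idea is to use normals to the graph of $U$ in place of normals to the sets $U(x)$.

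Write $z=(x,y)$ and
$$K=\{(x,y):x\in X,\ y\in U(x)\},\qquad \beta=LD/s .$$
For two points we write $\Delta z=z'-z$, and similarly for other quantities. The letter $C$ denotes constants that depend only on $L,M,D,r,s,\mu$, unless other data are present. The normal cone to a convex set $Q$ is $N_Q$. For $z\in K$, let $N(z)$ be the convex cone of all finite sums

$$\zeta=(\zeta_x,\zeta_y)=\sum_i\lambda_i\nabla c_i(z)+\nu,\qquad \lambda_i\ge0,\quad c_i(z)=0,\quad \nu\in N_{X\times Y}(z).$$

**Lemma 2.1** *Let $z=(x,y)\in K$.*

*(a) For $x'\in X$ we have $\operatorname{dist}(y,U(x'))\le\beta\|\Delta x\|$.*

*(b) For $\zeta\in N(z)$ and $z'\in K$ we have $\langle\zeta,\Delta z\rangle\le\beta\|\zeta_y\|\,\|\Delta x\|\,\|\Delta z\|$.*

*(c) A vector $\eta$ lies in $N_{U(x)}(y)$ if and only if $(w,\eta)\in N(z)$ for some $w$. One can choose $\|w\|\le\beta\|\eta\|$.*

*(d) The graph of $N$ is closed. If $z$ is a nearest point of $K$ to a point $a$, then $a-z\in N(z)$.*

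**Proof.** (a) We have $c_i(x',y)\le L\|\Delta x\|$. Let $y^\circ$ be the point given by (H2) at $x'$, and let $t=\min\{1,L\|\Delta x\|/s\}$. By convexity, $y+t(y^\circ-y)\in U(x')$.

(b) Now let $y^\circ$ be the point given by (H2) at $x$. For an active index, convexity gives $\langle\nabla_yc_i(z),y-y^\circ\rangle\ge s$. Taking the inner product of $\zeta_y$ with $y-y^\circ$, we see that every representation of $\zeta$ satisfies
$$\sum_i\lambda_i\le D\|\zeta_y\|/s. \tag{3}$$
Moving first from $(x,y)$ to $(x,y')$ and then to $(x',y')$, we obtain from (H1)
$$c_i(z')\ge c_i(z)+\langle\nabla c_i(z),\Delta z\rangle-L\|\Delta x\|\,\|\Delta z\|.$$
Thus $\langle\nabla c_i(z),\Delta z\rangle\le L\|\Delta x\|\|\Delta z\|$ for active $i$. Multiply by $\lambda_i$, sum, and use (3) and $\langle\nu,\Delta z\rangle\le0$.

(c) The "if" part is (b) with $x'=x$. Conversely, if $\eta\in N_{U(x)}(y)$, then $y$ minimizes $-\langle\eta,\cdot\rangle$ on $U(x)$. Apply the Fritz John rule to the single constraint $\max_ic_i\le0$, whose generalized gradient is the convex hull of the maximizing gradients [2, Theorem 6.1.1 and Section 2.8]. This gives
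$$\lambda_0\eta\in\sum_i\lambda_i\nabla_yc_i(z)+N_Y(y),$$
with active indices and with nonnegative multipliers that are not all zero. By (3), $\lambda_0\neq0$, so we may take $\lambda_0=1$. Put $w=\sum_i\lambda_i\nabla_xc_i(z)$ and use (3) again.

(d) By Carathéodory's theorem, $n+m$ indices suffice to represent any $\zeta$. Closedness then follows from (3) and the compactness of $I$. The last assertion follows from the Fritz John rule on $X\times Y$, where (3) again excludes $\lambda_0=0$. ∎

A pseudo strongly monotone map need not be monotone. The next lemma shows that it behaves like a strongly monotone map between a solution and an approximate solution.

**Lemma 2.2** *Fix $x\in X$ and write $F=F(x,\cdot)$ and $y=y(x)$. Let $v\in U(x)$, $d=\|v-y\|$ and $\epsilon\ge0$. Suppose that*
$$\langle F(v),v-y\rangle\le\epsilon\,(\|F(y)\|+d+\epsilon). \tag{4}$$
*Then $\langle F(v)-F(y),v-y\rangle\ge\mu d^2-C\epsilon(d+\epsilon)$.*

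**Proof.** Let $A\ge1$ be a large constant, to be fixed below. If $d\le A\epsilon$, the left side of the conclusion is at least $-Ld^2\ge\mu d^2-(L+\mu)A\epsilon d$.

Suppose that $d>A\epsilon$, and put $\phi=\|F(y)\|$. Since $y$ is a solution, (H3) and (4) give
$$\mu d^2\le\langle F(v),v-y\rangle\le\epsilon(\phi+2d).$$
Hence $\epsilon>0$ and $\phi\ge(\mu A-2)d$. For large $A$ we have $\phi\ge2d$, so the right side above is at most $2\epsilon\phi$. With $k=2+2L/\mu$ it follows that
$$0\le\langle F(y),v-y\rangle\le2\epsilon\phi+Ld^2\le k\epsilon\phi .$$

Put $\theta=4k\epsilon/r$. Since $\epsilon<d/A$, $d\le D$ and $d\le\phi/(\mu A-2)$, we can fix $A$ so that
$$\theta\le1,\qquad LD\theta\le\phi/2,\qquad LDd\le r\phi/4 .$$
Let $y^c$ be the center of a ball of radius $r$ in $U(x)$, and set
$$p=y+\theta(y^c-y),\qquad q_0=v+\theta(y^c-v).$$
Then $U(x)$ contains $p$ and the ball of radius $\theta r$ about $q_0$. Also $\|F(p)-F(y)\|\le LD\theta$, so $\|F(p)\|\ge\phi/2>0$. Since $q_0-p=(1-\theta)(v-y)$,
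$$|\langle F(p),q_0-p\rangle|\le k\epsilon\phi+LD\theta d\le\theta r\phi/2\le\theta r\|F(p)\| .$$

The projection $q$ of $q_0$ on the hyperplane $\langle F(p),\cdot-p\rangle=0$ therefore lies in $U(x)$. For the pair $p,q$ the premise of (H3) holds with equality, so
$$\langle F(q)-F(p),q-p\rangle-\mu\|q-p\|^2\ge0 .$$
Finally, $\|p-y\|+\|q-v\|\le C\epsilon$. Since $F$ is Lipschitz, replacing $(p,q)$ by $(y,v)$ changes the left side by at most $C\epsilon(d+\epsilon)$. ∎

**Proposition 2.1** *There is $\rho>0$, depending only on $L,M,D,r,s,\mu$, with the following property. If $z,z'\in K$ and*
$$(w,-F(z))\in N(z),\qquad (w',e-F(z'))\in N(z'),$$
*then*
$$\frac\mu2\|\Delta y\|^2\le\langle\Delta w,\Delta x\rangle+\rho\,(\|\Delta x\|^2+\|e\|^2). \tag{5}$$

**Proof.** By Lemma 2.1(c), $y=y(x)$ and $e-F(z')\in N_{U(x')}(y')$. Put $h=\|\Delta x\|$. By Lemma 2.1(a), choose $v\in U(x)$ and $v'\in U(x')$ with $\|v-y'\|\le\beta h$ and $\|v'-y\|\le\beta h$. Then
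$$\langle F(z')-e,\,y'-v'\rangle\le0 .$$
The first factor differs from $F(x,v)$ by at most $L(1+\beta)h+\|e\|$. The second differs from $v-y$ by at most $2\beta h$. With $d=\|v-y\|$ we obtain
$$\langle F(x,v),v-y\rangle\le\big(L(1+\beta)h+\|e\|\big)(d+2\beta h)+2\beta h\,(\|F(z)\|+Ld).$$
Thus (4) holds with $\epsilon=C(h+\|e\|)$, where we take $C\ge1$. Lemma 2.2 and the Lipschitz continuity of $F$ give
$$\langle F(z')-F(z),\Delta y\rangle\ge\mu\|\Delta y\|^2-C\epsilon(\|\Delta y\|+\epsilon).$$
Applying Lemma 2.1(b) at $z$ and at $z'$ and adding, we get
$$\langle\Delta w,\Delta x\rangle\ge\langle F(z')-F(z)-e,\Delta y\rangle-\beta(2M+\|e\|)\,h\,\|\Delta z\|. \tag{6}$$
Since $\|\Delta z\|\le\min\{D,h+\|\Delta y\|\}$, the last two inequalities yield
$$\langle\Delta w,\Delta x\rangle\ge\mu\|\Delta y\|^2-C\epsilon(\|\Delta y\|+\epsilon).$$
Young's inequality completes the proof. ∎

**Remark 2.1** If $F(x,\cdot)$ is strongly monotone on $Y$ with modulus $\mu$, Lemma 2.2 is not needed. For $e=0$, inequality (6) then gives (5) with $\rho=2\beta M+(L+2\beta M)^2/(2\mu)$.

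## 3 Finite energy of the solution map

In this section we prove (2). By Lemma 2.1(c), we can choose $w(x)$ such that $\|w(x)\|\le\beta M$ and $(w(x),-F(x,y(x)))\in N(x,y(x))$. Proposition 2.1 gives

$$\frac\mu2\|y(x')-y(x)\|^2\le\langle w(x')-w(x),x'-x\rangle+\rho\|x'-x\|^2\qquad\forall x,x'\in X. \tag{7}$$

Estimating $\|\Delta w\|$ by $2\beta M$ gives Hölder continuity of order $1/2$. To obtain more, we keep the increments of $w$, which telescope along a line.

**Theorem 3.1** *Let $x:[0,T]\to X$ be a Lipschitz curve whose velocity $\dot x$ has bounded variation. Then $y(x(\cdot))\in W^{1,2}(0,T)$ and*
$$\int_0^T\Big\|\frac d{dt}y(x(t))\Big\|^2dt\le\frac{2\beta M}{\mu}\big(2\sup\|\dot x\|+\operatorname{Var}\dot x\big)+\frac{2\rho}\mu\int_0^T\|\dot x\|^2dt. \tag{8}$$
*Moreover, $y\in W^{1,2}(\operatorname{int}X)$, and $y$ is Fréchet differentiable almost everywhere in $\operatorname{int}X$.*

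**Proof.** Let $h=T/j$ for a positive integer $j$. Put $x_k=x(kh)$, $y_k=y(x_k)$, $w_k=w(x_k)$ and $v_k=(x_{k+1}-x_k)/h$. By (7),
$$\frac\mu2\sum_{k=0}^{j-1}\frac{\|y_{k+1}-y_k\|^2}{h}\le\sum_{k=0}^{j-1}\langle w_{k+1}-w_k,v_k\rangle+\rho\sum_{k=0}^{j-1}h\|v_k\|^2 .$$
The vector $v_k$ is the mean of $\dot x$ over $[kh,(k+1)h]$. Hence the last sum is at most $\int\|\dot x\|^2$, and $\sum_k\|v_k-v_{k-1}\|\le\operatorname{Var}\dot x$. Summation by parts shows that the first sum on the right equals
$$\langle w_j,v_{j-1}\rangle-\langle w_0,v_0\rangle-\sum_{k=1}^{j-1}\langle w_k,v_k-v_{k-1}\rangle ,$$
which is at most $\beta M(2\sup\|\dot x\|+\operatorname{Var}\dot x)$.

So the piecewise linear interpolants of the $y_k$ satisfy (8). They converge uniformly to $y(x(\cdot))$, because $y$ is continuous. Weak compactness and weak lower semicontinuity in $W^{1,2}$ give (8) for the limit.

Applying (8) to segments parallel to the axes and using Fubini's theorem, we get $y\in W^{1,2}(\operatorname{int}X)$.

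By (7), the map $x\mapsto w(x)+\rho x$ is monotone. By Mignot's theorem [9] it is differentiable almost everywhere in $\operatorname{int}X$. At such a point, (7) gives $\|\Delta y\|=O(\|\Delta x\|)$. Stepanov's theorem then gives the last assertion. ∎

For a segment of length $\ell$ parametrized by arc length, the right side of (8) is $2(2\beta M+\rho\ell)/\mu$, which proves (2). The proof used only (7) and a bound on $w$. We now verify these two properties locally for nonconvex problems.

For the next theorem only, we drop (H1)–(H3) and the set $Y$. There are finitely many $C^2$ constraints, each an inequality $c_i\le0$ or an equation $c_i=0$, and $F$ is $C^1$. A *Kuhn–Tucker point* is a feasible point $z$ with a multiplier $\lambda$ such that
$$F(z)+\nabla_yc(z)^\top\lambda=0,$$
where $\lambda_i\ge0$ and $\lambda_ic_i(z)=0$ for the inequalities.

**Theorem 3.2** *Let $\bar z$ be a Kuhn–Tucker point at which the Mangasarian–Fromovitz condition holds with respect to $y$. Suppose that for every multiplier $\bar\lambda$ at $\bar z$, the matrix*
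$$H(\bar\lambda)=\nabla_yF(\bar z)+\sum_i\bar\lambda_i\nabla^2_{yy}c_i(\bar z)$$
*is positive definite on the subspace of vectors orthogonal to $\nabla_yc_i(\bar z)$ for all equations and all inequalities with $\bar\lambda_i>0$.*

*Then the vectors $w=\nabla_xc(z)^\top\lambda$ are bounded over Kuhn–Tucker points near $\bar z$. There are $\mu,\rho>0$ such that any two Kuhn–Tucker points near $\bar z$ satisfy*
$$\frac\mu2\|\Delta y\|^2\le\langle\Delta w,\Delta x\rangle+\rho\|\Delta x\|^2. \tag{9}$$

**Proof.** The Mangasarian–Fromovitz condition bounds the multipliers near $\bar z$, and hence bounds $w$. For two Kuhn–Tucker points put
$$\sigma=-\lambda^\top c(z')-\lambda'^\top c(z).$$
This is a sum of nonnegative terms. Expand $c(z')$ about $z$ and $c(z)$ about $z'$, and use $\nabla c(z)^\top\lambda=(w,-F(z))$. As $z,z'\to\bar z$ we obtain
$$\langle\Delta w,\Delta x\rangle=\sigma+\langle\nabla F(\bar z)\Delta z,\Delta y\rangle+\sum_i\frac{\lambda_i+\lambda_i'}2\langle\nabla^2c_i(\bar z)\Delta z,\Delta z\rangle+o(\|\Delta z\|^2). \tag{10}$$

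Suppose that (9) fails for all choices of the constants and the neighborhood. Then there are pairs, indexed by $k$ and converging to $\bar z$, with
$$\langle\Delta w,\Delta x\rangle+k\|\Delta x\|^2<\|\Delta y\|^2/k. \tag{11}$$
In particular $\Delta z\ne0$, and (10) gives $\sigma+k\|\Delta x\|^2=O(\|\Delta z\|^2)$. Along a subsequence, $\Delta z/\|\Delta z\|\to(0,v)$ with $\|v\|=1$, and $\lambda\to\lambda^1$, $\lambda'\to\lambda^2$. The average $\bar\lambda=(\lambda^1+\lambda^2)/2$ is a multiplier at $\bar z$. By (10) and (11), $\langle H(\bar\lambda)v,v\rangle\le0$.

If $\lambda_i^1>0$ for an inequality, then eventually $c_i(z)=0$ and
$$0\le-c_i(z')\le\sigma/\lambda_i=O(\|\Delta z\|^2).$$
Hence $\langle\nabla_yc_i(\bar z),v\rangle=0$. The same conclusion holds if $\lambda_i^2>0$, and it holds for every equation. This contradicts the assumption on $H(\bar\lambda)$. ∎

Suppose that $F=\nabla_yg$ with $g\in C^2$. Under the hypotheses of Theorem 3.2, Kojima [7] proved that there is a locally unique Kuhn–Tucker point $(x,y(x))$ for every $x$ near $\bar x$, and that it depends continuously on $x$. By (9), the conclusions of Theorem 3.1 hold for this map on a ball about $\bar x$, with local constants.

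## 4 Characterization of solution maps

In this section we show that, for one parameter, Theorem 3.1 contains all the regularity that follows from (H1)–(H3).

**Definition 4.1** A map $y:X\to R^m$ is *realizable* if it consists of the first $m$ coordinates of the solution map of some lower level problem satisfying (H1)–(H3). It is *realizable by a convex program* if, in addition, $F=\nabla_yg$, where on $X\times Y$ the gradient $\nabla g$ is Lipschitz and $g$ is strongly convex in $y$, uniformly in $x$.

**Theorem 4.1** *For a map $y:X\to R^m$ the following are equivalent.*

*(a) $y$ is realizable by a convex program.*

*(b) There are a function $V:X\to R$ and a bounded map $p:X\to R^n$ such that*
$$V(x')-V(x)-\langle p(x),x'-x\rangle\ge\|y(x')-y(x)\|^2\qquad\forall x,x'\in X. \tag{12}$$

*(c) $y$ is realizable with one additional coordinate, with $F$ equal to the follower's variable, and with a possibly infinite family of constraints that are affine in all variables.*

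**Proof.** (a) ⇒ (b). It suffices to treat the full solution map. Let $\mu$ be the modulus of strong convexity. As in Lemma 2.1(b),
$$g(z')-g(z)\ge\langle\nabla g(z),\Delta z\rangle+\tfrac\mu2\|\Delta y\|^2-C\|\Delta x\|\|\Delta z\|.$$
For $z,z'$ in the graph of $S$, Lemma 2.1(b) also gives
$$\langle\nabla_yg(z),\Delta y\rangle\ge\langle w(x),\Delta x\rangle-\beta M\|\Delta x\|\|\Delta z\|.$$
By Young's inequality, there is $C_1$ such that
$$g(z')-g(z)-\langle\nabla_xg(z)+w(x),\Delta x\rangle\ge\tfrac\mu4\|\Delta y\|^2-C_1\|\Delta x\|^2 .$$
Take $V(x)=\frac4\mu\big(g(x,y(x))+C_1\|x\|^2\big)$ and $p(x)=\frac4\mu\big(\nabla_xg(x,y(x))+w(x)+2C_1x\big)$.

(b) ⇒ (c). By (12), $V$ is Lipschitz and $y$ is bounded. For a large number $A$ put
$$\hat V(x)=2V(x)+\|x\|^2+A,\qquad \hat p(x)=2p(x)+2x,$$
$$t(x)=\big(\hat V(x)-\|y(x)\|^2\big)^{1/2},\qquad \hat y(x)=(y(x),t(x)).$$
Then
$$|\Delta t|\le\frac{\operatorname{Lip}(\hat V)\|\Delta x\|+2\sup\|y\|\,\|\Delta y\|}{2\inf t}.$$
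For large $A$ we therefore have $t\ge1$ and $|\Delta t|^2\le\|\Delta x\|^2+\|\Delta y\|^2$. It follows that $(\hat V,\hat p,\hat y)$ satisfies (12). By construction, $\|\hat y\|^2=\hat V$.

For $\xi\in X$ and $v\in R^{m+1}$ define
$$c_\xi(x,v)=\tfrac12\langle\hat p(\xi),x-\xi\rangle-\langle\hat y(\xi),v-\hat y(\xi)\rangle .$$
The point $\hat y(x)$ satisfies all these constraints, because
$$2c_\xi(x,\hat y(x))=\|\hat y(x)-\hat y(\xi)\|^2-\big(\hat V(x)-\hat V(\xi)-\langle\hat p(\xi),x-\xi\rangle\big)\le0 .$$
The constraint with $\xi=x$ says that $\langle\hat y(x),v-\hat y(x)\rangle\ge0$ for every feasible $v$. Thus $\hat y(x)$ solves the variational inequality with $F(x,v)=v$.

The coefficient vectors of the $c_\xi$ form a bounded set, and we take its closure as $I$. This does not change the feasible set. Since $t\ge1$, the point $v=(0,T)$ satisfies all constraints with margin $1$ when $T$ is large. With $Y$ a large ball, (H1)–(H3) hold.

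(c) ⇒ (a). Take $g(x,v)=\|v\|^2/2$. ∎

**Theorem 4.2** *Let $X=[0,1]$. A map $y:X\to R^m$ is realizable if and only if it is absolutely continuous with square integrable derivative.*

**Proof.** Necessity is Theorem 3.1. Conversely, let $h=\|\dot y\|\in L^2$, extended by zero. Let $h^*(t)$ be the supremum of the means of $h$ over intervals containing $t$. By the Hardy–Littlewood theorem $h^*\in L^2$, so $hh^*\in L^1$.

Choose $V$ with absolutely continuous derivative and $V''=2hh^*$. Then $p=V'$ is bounded. Write $[a,b]$ for the interval between $a$ and $b$ in either order. We have
$$\begin{aligned}
V(b)-V(a)-V'(a)(b-a)&=2\int_{[a,b]}|b-t|\,h^*(t)\,h(t)\,dt\\
&\ge2\int_{[a,b]}h(t)\Big(\int_{[t,b]}h\Big)dt=\Big(\int_{[a,b]}h\Big)^2\ge\|y(b)-y(a)\|^2 .
\end{aligned}$$
This is (12), and Theorem 4.1 applies. ∎

**Remark 4.1** For $n=1$, generalized and classical lower level problems therefore realize the same maps. For $n\ge2$ we do not know whether every realizable map is realizable by a convex program.

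## 5 A Lipschitz error bound and exact penalty representation

In this section we construct a Lipschitz error bound. In the original variables this is generally impossible. Indeed, suppose that $r_0$ is Lipschitz on $K$, vanishes on the graph of $S$, and satisfies $d_S\le\delta r_0$ on $K$. Choose $v\in U(x')$ within $\beta\|\Delta x\|$ of $y(x)$. Then
$$\|v-y(x')\|\le\delta r_0(x',v)\le\delta\operatorname{Lip}(r_0)(1+\beta)\|\Delta x\| .$$
So $y(\cdot)$ is Lipschitz, which is false in Example 7.1(b).

We therefore let the leader choose a new variable $u\in R^n$, and treat $x$ as part of the follower's response. Put
$$\gamma=\rho+\mu/2,\qquad G(u,z)=\big(\gamma(x-u),\,F(x,y)\big),$$
$$X'=\{u:\operatorname{dist}(u,X)\le\beta M/\gamma\}.$$
The new lower level problem is posed on the fixed set $K$:
$$z\in K,\qquad 0\in G(u,z)+N(z). \tag{13}$$

**Theorem 5.1** *For every $u\in R^n$, problem (13) has exactly one solution $z(u)$, and it lies in the graph of $S$. The map $z(\cdot)$ is Lipschitz with constant $2\gamma/\mu$ and maps $X'$ onto the graph of $S$. Moreover,*
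$$z'\in K,\quad e\in G(u,z')+N(z')\qquad\text{imply}\qquad\|z'-z(u)\|\le C\|e\|. \tag{14}$$

**Proof.** Let
$$W(x)=\{w:\|w\|\le\beta M,\ (w,-F(x,y(x)))\in N(x,y(x))\}.$$
By Lemma 2.1 and the continuity of $y(\cdot)$, this map has nonempty convex values and a closed graph. Apply Kakutani's theorem to
$$(x,w)\mapsto\{\operatorname{proj}_X(u-w/\gamma)\}\times W(x)$$
on $X\times\{\|w\|\le\beta M\}$. We obtain $x$ and $w\in W(x)$ with $\gamma(u-x)-w\in N_X(x)$. Then $(x,y(x))$ solves (13).

Every solution of (13) lies in the graph of $S$, by Lemma 2.1(c). Conversely, $(x,y(x))$ solves (13) for $u=x+w(x)/\gamma\in X'$.

Now let $z$ solve (13) at $u$, and let $e=(e_x,e_y)\in G(u',z')+N(z')$. Apply Proposition 2.1 with $w=\gamma(u-x)$ and $w'=e_x+\gamma(u'-x')$. Since $\gamma-\rho=\mu/2$, we get
$$\frac\mu2\|\Delta z\|^2\le\langle\gamma\Delta u+e_x,\Delta x\rangle+\rho\|e_y\|^2 .$$
Taking $e=0$ gives uniqueness and the Lipschitz constant. Taking $u'=u$ gives (14). ∎

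Although $K$ need not be convex, the projection on $K$ is well behaved near $K$, by the usual argument for prox-regular sets. Let $a,a'$ be within $1/(4\beta)$ of $K$, with nearest points $z,z'$. By Lemma 2.1(b) and (d),
$$\langle a-z,\Delta z\rangle\le\tfrac14\|\Delta z\|^2,\qquad\langle a'-z',-\Delta z\rangle\le\tfrac14\|\Delta z\|^2 .$$
Adding gives $\|\Delta z\|\le2\|\Delta a\|$. Thus $\operatorname{proj}_K$ is single valued and $2$-Lipschitz on this neighborhood.

On $X'\times K$ we have $\|G\|\le\gamma D+\beta M+M$. Put $\tau=1/(4\beta(\gamma D+\beta M+M))$, and define the projection residual
$$R(u,z)=\|z-\operatorname{proj}_K(z-\tau G(u,z))\|,\qquad(u,z)\in X'\times K .$$

**Proposition 5.1** *The function $R$ is Lipschitz on $X'\times K$, and $R(u,z(u))=0$. There is $\delta>0$, depending only on $L,M,D,r,s,\mu$, such that*
$$\|z-z(u)\|\le\delta R(u,z)\qquad\forall(u,z)\in X'\times K .$$

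**Proof.** Lipschitz continuity follows from that of $G$ and $\operatorname{proj}_K$.

If $z=z(u)$ and $a=z-\tau G(u,z)$, then $a-z\in N(z)$. By Lemma 2.1(b),
$$\|a-z'\|^2\ge\|a-z\|^2+\tfrac12\|z'-z\|^2\qquad\forall z'\in K.$$
Hence $R(u,z)=0$.

For general $z$, put $z^+=\operatorname{proj}_K(z-\tau G(u,z))$. By Lemma 2.1(d), the vector
$$e=(z-z^+)/\tau+G(u,z^+)-G(u,z)$$
belongs to $G(u,z^+)+N(z^+)$. Its norm is at most $(\tau^{-1}+\gamma+L)R(u,z)$. Apply (14) to $z^+$ and use the triangle inequality. ∎

Consider the penalized problem

$$\mathrm{P}_\kappa\qquad\text{minimize } f(z)+\kappa R(u,z)\quad\text{subject to } u\in X',\ z\in K .$$

**Theorem 5.2** *Let $f$ be Lipschitz on $K$ with constant $L_f$, and let $\kappa>\delta L_f$.*

*(a) The global solutions of $\mathrm P_\kappa$ are exactly the pairs $(u,z(u))$, $u\in X'$, for which $z(u)$ is a global solution of GBLP.*

*(b) A feasible point $z^*$ of GBLP is a local solution if and only if $(u^*,z^*)$ is a local solution of $\mathrm P_\kappa$ for every $u^*\in X'$ with $z(u^*)=z^*$.*

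**Proof.** Proposition 5.1 gives
$$f(z)+\kappa R(u,z)\ge f(z(u))+(\kappa-\delta L_f)R(u,z),$$
with equality when $z=z(u)$. Since $z(\cdot)$ is continuous and maps $X'$ onto the feasible set of GBLP, this proves (a) and the "only if" part of (b).

If $z^*$ is not a local solution, there are $u_k\in X'$ with $z(u_k)\to z^*$ and $f(z(u_k))<f(z^*)$. For a limit point $u^*$ of the $u_k$ we have $z(u^*)=z^*$, and $(u^*,z^*)$ is not a local solution of $\mathrm P_\kappa$. ∎

## 6 Necessary conditions for optimality and implicit differentiation

In this section $f$ and $F$ are $C^1$, and $L_f=\max_{X\times Y}\|\nabla f\|$. We use the limiting coderivative [16]: $\xi\in D^*N(z,\zeta)(\eta)$ means that $(\xi,-\eta)$ is a limiting normal to the graph of $N$ at $(z,\zeta)$.

**Theorem 6.1** *Let $z^*$ be a local solution of GBLP. For every $w$ with $\zeta^*=(w,-F(z^*))\in N(z^*)$, there is $p\in R^m$ with $\|p\|\le CL_f$ such that*
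$$0\in\nabla f(z^*)+\nabla F(z^*)^\top p+D^*N(z^*,\zeta^*)(0,p).$$

**Proof.** Put $u^*=x^*+w/\gamma$, so that $z(u^*)=z^*$. Let $(z,\zeta)$ lie in the graph of $N$ near $(z^*,\zeta^*)$, and put $u=x+\zeta_x/\gamma$. Then $(0,F(z)+\zeta_y)\in G(u,z)+N(z)$, and $z(u)$ is a feasible point near $z^*$. By (14),
$$f(z)+CL_f\|F(z)+\zeta_y\|\ge f(z(u))\ge f(z^*).$$
Thus the left side has a local minimum at $(z^*,\zeta^*)$ on the closed graph of $N$. Its subgradients there have the form
$$\big(\nabla f(z^*)+\nabla F(z^*)^\top p,\ (0,p)\big),\qquad\|p\|\le CL_f.$$
At a local minimum of a Lipschitz function on a closed set, the negative of some subgradient is a limiting normal [16, Theorem 8.15]. This gives the result. ∎

**Remark 6.1** The coefficient of $\nabla f$ is one, and no qualification beyond (H2) is imposed. We do not compute $D^*N$ in general. It is determined by the fixed set $K$, which is the situation studied in work on lower level constraints independent of the parameter, such as [4].

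We next show that the usual formula for the derivative of $\Phi(x)=f(x,y(x))$ remains valid almost everywhere and can be integrated. Assume that $I$ is finite, the $c_i$ are $C^2$, and, for all $x\in X$, that $y(x)\in\operatorname{int}Y$ and $\nabla_yF(x,y(x))$ is positive definite.

At each $x$ choose any lower level multiplier $\lambda$ whose support $J$ has linearly independent gradients $\nabla_yc_i$. Such a multiplier exists by Carathéodory's theorem. With $\mathcal L=F+\nabla_yc_J^\top\lambda_J$, define $Z(x)$ by the linear system
$$\begin{pmatrix}\nabla_y\mathcal L&\nabla_yc_J^\top\\ \nabla_yc_J&0\end{pmatrix}\begin{pmatrix}Z\\ \Lambda\end{pmatrix}=-\begin{pmatrix}\nabla_x\mathcal L\\ \nabla_xc_J\end{pmatrix}.$$
The matrix is nonsingular, because $\nabla_y\mathcal L$ is positive definite and $\nabla_yc_J$ has full row rank. Put $\Gamma(x)=\nabla_xf+Z(x)^\top\nabla_yf$, evaluated at $(x,y(x))$.

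**Theorem 6.2** *Under these assumptions, and for any such choice of multipliers, $Z=\nabla y$ almost everywhere in $\operatorname{int}X$. Along every curve of Theorem 3.1,*
$$\Phi(x(T))-\Phi(x(0))=\int_0^T\langle\Gamma(x(t)),\dot x(t)\rangle\,dt .$$
*If $\xi$ is uniformly distributed on $[-\epsilon,\epsilon]^n$ and $x+[-\epsilon,\epsilon]^n\subset\operatorname{int}X$, then*
$$E\,\Gamma(x+\xi)=\nabla E\,\Phi(x+\xi),\qquad E\|\Gamma(x+\xi)\|^2\le L_f^2\Big(1+\frac{2n}\mu\Big(\rho+\frac{\beta M}\epsilon\Big)\Big).$$

**Proof.** For each $J$, consider the solutions $(x,y,\lambda_J)$ of $\mathcal L=0$, $c_J=0$ at which the above matrix is nonsingular. By the implicit function theorem, they are covered by countably many graphs of $C^1$ maps of $x$. Hence there are countably many $C^1$ maps $y^k$, defined on open sets, such that for each $x$ some $k$ satisfies $y(x)=y^k(x)$ and $Z(x)=\nabla y^k(x)$.

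At a density point of $\{y=y^k\}$ where $y$ is differentiable, we have $\nabla y=\nabla y^k$. This proves the first assertion.

Along a curve, the derivatives of $y(x(t))$ and $y^k(x(t))$ agree, when they exist, at every nonisolated point of the set where the two functions agree. Isolated points are countable. Thus $\frac d{dt}y(x(t))=Z\dot x$ almost everywhere, and the integral formula follows from Theorem 3.1.

By Theorem 3.1, $\Phi\in W^{1,2}(\operatorname{int}X)$ with weak gradient $\Gamma$. Averaging commutes with the weak gradient, which gives the formula for $E\,\Gamma$. Finally, $\|\Gamma\|^2\le L_f^2(1+\sum_j\|\partial_jy\|^2)$ almost everywhere. Estimate (8) on segments of length $2\epsilon$ gives $E\|\partial_jy(x+\xi)\|^2\le\frac2\mu(\rho+\beta M/\epsilon)$ for each $j$. ∎

Implicit differentiation at a randomly perturbed point therefore gives an unbiased gradient of the averaged objective, with finite variance, even when $\Gamma$ is unbounded.

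## 7 Sharpness of the assumptions and examples

In this section we test the exponent $2$ and the main part of each of (H1), (H2) and (H3). Throughout, $X=[0,1]$. Functions involving $1/x$ are extended by zero to $x\le0$.

**Example 7.1** This family is modeled on Robinson's example [15]. Let $Y=[-3,3]^2$, $F(x,y)=(y_1,y_2+1)$ and
$$c_\pm(x,y)=\pm\big(a(x)y_1-b(x)\big)-y_2,\qquad|a|,|b|\le1\ \text{ on } X.$$
Then (H2) holds with $y^\circ=(0,2)$, and (H3) holds with $\mu=1$. If $a>0$ and $|b|\le a^2$, the multipliers $\lambda_\pm=(1\mp b/a^2)/2$ show that
$$y(x)=(b(x)/a(x),\,0).$$

*(a) There is no uniform estimate for exponents $p>2$.* Let $a\in(0,1]$ be constant and let $b=x$. The constraints are linear, and the constants in (H1)–(H3) can be chosen independently of $a$. However,
$$\int_0^{a^2}\|\dot y\|^p\,dx=a^{2-p}.$$
The case $p=2$ also shows that the right side of (2) cannot be replaced by a bound that tends to zero with $\ell$.

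*(b) The exponent $2$ is sharp for a single problem with $C^\infty$ data.* Let $a=e^{-1/x^2}$ and $b=e^{-1/x}\sin(1/x)$, and put $x_k=1/(\pi k)$. On the interval from $x_k$ to $1/(\pi k-\pi/2)$ we have $|\sin(1/x)|\ge x-x_k$. The function $|b|-a^2$ changes sign on this interval, so it has a zero $x_k'$ there. Consequently
$$x_k'-x_k\le e^{1/x_k'}a(x_k')^2,\qquad\|y(x_k')-y(x_k)\|=a(x_k').$$
So $y$ is not Hölder continuous of any order above $1/2$. It belongs to $W^{1,p}$ for no $p>2$.

*(c) Hölder continuity of $\nabla_xc_i$ does not suffice in (H1).* Let $a=x^k$ and $b=x^{2k}\sin(x^{-k})$, where $k\ge2$ is an integer. Then $b'=O(x^{k-1})$ and $b''=O(x^{-2})$, so $b'$ is Hölder continuous of order $(k-1)/(k+1)$. This order is arbitrarily close to $1$. Yet $y_1(x)=x^k\sin(x^{-k})$ has infinite variation.

**Example 7.2** *Slater's condition cannot be dropped.* Let $Y=[-1,1]$, $F(x,y)=y$ and
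$$c_\pm(x,y)=\pm e^{-1/x}\big(y-x\sin(1/x)\big).$$
The data are $C^\infty$, and (H1) and (H3) hold. The solution $y(x)=x\sin(1/x)$ is continuous and has infinite variation.

The last example shows that Theorem 3.1 does not follow from the square root gap bound that [18] derives from (H3).

**Example 7.3** Let
$$\omega(x)=\sum_{j\ge0}2^{-j}\cos(2^jx),$$
and let $\omega_k$ be the sum over $j\le k$. Then $|\omega-\omega_k|\le2^{-k}$, $|\omega_k'|\le k+1$ and $|\omega_k''|\le2^{k+1}$. Take $Y=[-3,3]^2$, the monotone map $F=(0,1)$, and the constraints
$$-y_2\le0,\qquad\pm2^{-k}\big(y_1-\omega_k(x)\big)-4^{-k}-y_2\le0\quad(k=0,1,\dots).$$
Condition (H1) holds, with the first constraint as the limit of the others. Condition (H2) holds with $y^\circ=(\omega(x),1)$. The point $(\omega(x),0)$ is feasible.

Let $y\in U(x)$ with $d=|y_1-\omega(x)|>0$. Since $d\le5$, there is $k\ge0$ with $d/8<2^{-k}\le d/4$. For this $k$ the constraints give
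$$y_2\ge2^{-k}(d-2^{1-k})\ge d^2/16 .$$
Hence $S(x)=\{(\omega(x),0)\}$, and the gap function $G_0(x,y)=\max_{v\in U(x)}\langle F,y-v\rangle$ equals $y_2$. It follows that
$$d_S(x,y)^2=d^2+y_2^2\le19\,G_0(x,y)\qquad\text{on } K.$$

Thus $\sqrt{G_0}$ is an error bound, uniformly in $x$. But $\omega$ has a finite derivative at no point [5], so the solution map has infinite variation on every interval. Pseudo strong monotonicity therefore cannot be replaced in Theorem 3.1 by monotonicity together with this error bound.
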